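# NECESSARY AND SUFFICIENT CONDITIONS FOR THE ROOT-n EXPANSION OF THE EMPIRICAL DISTRIBUTION FUNCTION OF LOCAL POLYNOMIAL RESIDUALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study residuals of a local polynomial smoother with a smooth, symmetric product kernel that is maximal at zero. There are $m$ covariates, the regression function has Hölder smoothness $s$, and the errors have mean zero and a density. Müller, Schick and Wefelmeyer (2009) gave sufficient conditions for a root-$n$ expansion of the empirical distribution function of such residuals. We show that some bandwidth with $c_n\to0$ and $nc_n^m/\log n\to\infty$ yields this expansion for all such regression functions and all quasi-uniform designs if and only if $s>m$, the error variance is finite, and the error density has modulus of continuity $o(h^{m/(2s-m)})$. With infinite variance the expansion fails for a generic continuous design density, but it can hold for the uniform design or for centered residuals. For classes of Hölder densities with polynomial tails, we determine the undersmoothing bandwidths for which it does.

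## 1. Introduction and Main Results

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair satisfying
$$Y=r(X)+\varepsilon .$$
Throughout, $\varepsilon$ is independent of $X$ and has mean zero, distribution function $F$ and a density $f$. Its variance may be infinite. The design is *quasi-uniform*: $X$ takes values in $\mathscr C=[0,1]^m$, where its density $g$ lies between two positive constants. Let $\hat F$ be the empirical distribution function of the residuals $\hat\varepsilon_j=Y_j-\hat r(X_j)$, let $\mathbb F$ be that of the errors, and let $\bar\varepsilon$ be the average error. Set
$$R_n(t)=\hat F(t)-\mathbb F(t)-f(t)\bar\varepsilon ,$$
and write $\|\cdot\|$ for the supremum norm. Müller, Schick and Wefelmeyer (2009), called MSW below, prove
$$\|R_n\|=o_p(n^{-1/2}) \tag{1.1}$$
for a local polynomial smoother $\hat r$ with bandwidth of order $(n\log n)^{-1/(2s)}$. They require smoothness $s>3m/2$ of $r$, an error moment of order greater than $4s/(2s-m)$, and a Hölder exponent of $f$ greater than $m/(2s-m)$. We determine how far each requirement can be relaxed. The first becomes $s>m$ and the second becomes finite variance, while the exponent in the third is sharp.

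Fix an integer $d\ge0$ and $0<\gamma\le1$, and put $s=d+\gamma$. Let $H(d,\gamma)$ be the Banach space of $d$-times continuously differentiable functions on $\mathscr C$ whose derivatives of order $d$ are Hölder with exponent $\gamma$. For a multi-index $i$ write $i_\bullet=i_1+\dots+i_m$. Let $\psi(x)$ be the vector of the monomials $x^i/i!$ with $i_\bullet\le d$, and let $e=\psi(0)$.

The kernel is $w(x)=w_1(x_1)\cdots w_m(x_m)$. As in MSW, each factor is an $(m+2)$-times continuously differentiable density with support $[-1,1]$. We also take the factors symmetric and maximal at zero; this is used only for the lower bounds. For a bandwidth $c_n$ put $N=nc_n^m$. The smoother is $\hat r(x)=\sum_kH_k(x)Y_k$, where
$$H_k(x)=\frac1Ne^\top\hat Q(x)^{-1}(\psi w)\Big(\frac{X_k-x}{c_n}\Big),\qquad \hat Q(x)=\frac1N\sum_{k=1}^n(\psi\psi^\top w)\Big(\frac{X_k-x}{c_n}\Big).$$
We use the Moore–Penrose inverse if $\hat Q(x)$ is singular. A non-random bandwidth is *admissible* if $c_n\to0$ and $N/\log n\to\infty$.

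The size of the remainder is governed by the second modulus of smoothness of $F$,
$$\omega(h)=\sup_{t\in\mathbb R,\ |u|\le h}|F(t+u)-2F(t)+F(t-u)| .$$
It satisfies $\omega(ah)\le(1+a)^2\omega(h)$ for $a>0$. In particular,
$$\omega(h)\ge\omega(1)h^2/4>0,\qquad 0<h\le1. \tag{1.2}$$

**Theorem 1.** *Suppose $\varepsilon$ has finite variance, $f$ is uniformly continuous and $r\in H(d,\gamma)$. Let $c_n$ be admissible with $nc_n^{2s}\to0$. Then there are positive constants $C_1,C_2$ such that*
$$C_1\,\omega(N^{-1/2})-o_p(n^{-1/2})\le\|R_n\|\le C_2\,\omega(N^{-1/2})+o_p(n^{-1/2}). \tag{1.3}$$
*Hence (1.1) holds if and only if $\omega(N^{-1/2})=o(n^{-1/2})$.*

**Remark 1.** Section 2 also proves the following variant. If $r=0$, then $nc_n^{2s}\to0$ can be weakened to $c_n^m\log n\to0$. If in this case $f$ is only bounded, then (1.3) holds with $O_p$ in place of $o_p$.

The next theorem identifies two further obstructions. Let $\mathscr G$ be the set of continuous, strictly positive densities on $\mathscr C$ with the supremum distance. It is an open subset of a complete metric space. Thus meagre subsets of $\mathscr G$ and of $\mathscr G\times H(d,\gamma)$ have dense complements.

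**Theorem 2.** *Let $c_n$ be admissible.*

*(a) If $\varepsilon$ has infinite variance and $r=0$, then the set of $g\in\mathscr G$ for which $\|R_n\|=O_p(n^{-1/2})$ is meagre.*

*(b) If $nc_n^{2s}$ is unbounded, then the set of $(g,r)\in\mathscr G\times H(d,\gamma)$ for which $\|R_n\|=O_p(n^{-1/2})$ is meagre.*

Together these theorems give our main result. It assumes only that the error has mean zero and a density.

**Theorem 3.** *The following statements are equivalent.*

*(a) For some admissible bandwidth and some version of $f$, the expansion (1.1) holds for all $r\in H(d,\gamma)$ and all quasi-uniform designs.*

*(b) We have $s>m$ and $E[\varepsilon^2]<\infty$, and some version of $f$ satisfies*
$$\sup_{t\in\mathbb R}|f(t+h)-f(t)|=o\big(h^{m/(2s-m)}\big),\qquad h\downarrow0 .$$

*Proof.* The quotients $f_h(t)=(F(t+h)-F(t))/h$ satisfy
$$\|f_{2h}-f_h\|\le\omega(h)/(2h),\qquad \|f_h(\cdot+h)-f_h\|\le\omega(h)/h .$$
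Sum the first inequality over $h/2,h/4,\dots$. This shows that if $\omega(h)=O(h^{1+\xi})$ with $\xi>0$, then $F$ has a continuous derivative with modulus of continuity $O(h^\xi)$. The same holds with $o$ in place of $O$, and the converses are clear. Put $\theta=1-m/(2s)$, so that $1/\theta=1+m/(2s-m)$ if $\theta>0$.

Assume (b). Then $\omega(h)=o(h^{1/\theta})$. For $c_n=\eta n^{-1/(2s)}$ we have $N=\eta^mn^\theta$ and hence $\omega(N^{-1/2})=o(n^{-1/2})$. This remains true if $\eta=\eta_n$ tends to zero slowly enough. Theorem 1 now gives (a).

Assume (a). By Theorem 2 the variance is finite and $nc_n^{2s}$ is bounded. Thus $N=O(n^\theta)$ and $\theta>0$. Since $\|R_n\|\ge\|f\||\bar\varepsilon|-1$, the density is bounded. Take $r=0$. Remark 1 yields $\omega(n^{-\theta/2})=O(n^{-1/2})$, so $\omega(h)=O(h^{1/\theta})$ and $F'$ exists and is uniformly continuous. Since $F'=f$ on a dense set, right continuity shows that (1.1) also holds with $F'$ in place of $f$. A second application of Remark 1 gives $\omega(h)=o(h^{1/\theta})$. By (1.2) this forces $1/\theta<2$, that is, $s>m$. The condition on $f$ follows from the first paragraph. □

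**Remark 2.** Take the bandwidth of MSW, with $s>m/2$. For centered gamma errors with shape $a>1$, the modulus $\omega(h)$ has order $h^{a\wedge2}$. So (1.1) holds exactly when $a\wedge2>2s/(2s-m)$. For centered $\chi^2_3$ errors this is precisely $s>3m/2$.

Remark 4 of MSW treats densities with finite Fisher information. Theorem 1 replaces the third moment required there by the second. The constant $3m/2$ in that remark cannot be lowered, because finite Fisher information allows a cusp $|t|^\xi$ with any $\xi\in(1/2,1)$ at a point where $f$ is positive.

The failure in Theorem 2(a) arises because the residuals need not sum to zero. It can be avoided by centering them, or when the design is uniform. For $1<\zeta<2$ and $0<\xi\le1$, let $\mathscr F(\zeta,\xi)$ be the class of mean zero laws with $P(|\varepsilon|>x)=O(x^{-\zeta})$ whose density is Hölder with exponent $\xi$. Put $p=1+\xi$ and
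$$\rho_n=\begin{cases}N^{-p(1-1/\zeta)},&p<\zeta,\\ N^{-\xi}\log n,&p=\zeta,\\ N^{-\xi}n^{p/\zeta-1},&p>\zeta.\end{cases}$$
Define $\tilde R_n$ like $R_n$, but with the residuals centered at their average.

**Theorem 4.** *Let $r\in H(d,\gamma)$, and let $c_n$ be admissible with $nc_n^{2s}\to0$.*

*(a) For any given quasi-uniform design, $\|\tilde R_n\|=o_p(n^{-1/2})$ holds for all laws in $\mathscr F(\zeta,\xi)$ if and only if $\rho_n=o(n^{-1/2})$.*

*(b) For the uniform design, (1.1) holds for all laws in $\mathscr F(\zeta,\xi)$ if and only if $\rho_n=o(n^{-1/2})$ and $nc_n=o(n^{\zeta/2})$.*

**Remark 3.** Take $\xi=1$ and the bandwidth of MSW, with $s>m/2$. The condition in (a) becomes $\zeta>4s/(3s-m)$, and this bound decreases to $4/3$ as $s$ grows. Part (b) adds the condition $\zeta\ge2-1/s$, which comes from the boundary of $\mathscr C$. For uncentered residuals, a larger $s$ therefore eventually requires lighter tails, reversing the trade-off in Remark 5 of MSW. For $m=1$ the infimum of the permitted values of $\zeta$ is $(\sqrt{17}-1)/2$, and it corresponds to $s=(5+\sqrt{17})/4$.

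**Remark 4.** Sufficient conditions for expansions like (1.1) are given by Akritas and Van Keilegom (2001) and Müller, Schick and Wefelmeyer (2007) for one covariate. Several covariates are treated by MSW, Neumeyer and Van Keilegom (2010) and Chown and Müller (2013). These multivariate results place the estimation error in a Donsker class on all of $\mathscr C$ and work with $nc_n^{3m}\to\infty$. We apply entropy bounds only on cells of side length about $c_n$ and use independence between distant cells. For a Lipschitz density, the criterion in Theorem 1 is $nc_n^{2m}\to\infty$. This corresponds to the square-root barrier for the number of parameters found by Portnoy (1986) and Mammen (1996) in linear regression. The two bias terms in (2.12) are analogues of theirs.

We know of no earlier necessary and sufficient conditions of the kind above. Our theorems concern the stated estimators; they are not minimax bounds over all estimators of $F$.

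## 2. Proof of Theorem 1

We begin with facts used in all proofs. The letter $C$ denotes positive constants that do not depend on $n$, and $n$ is taken large. Put $Q(x)=E[\hat Q(x)]$. By (2.1) and (2.3) of MSW, the eigenvalues of $Q(x)$ lie in $[1/C,C]$, and $\hat Q-Q=O_p((\log n/N)^{1/2})$ uniformly on $\mathscr C$. The proofs use only admissibility and the upper and lower bounds on $g$. They therefore allow $g$ to vary with $n$ within fixed bounds.

Divide $\mathscr C$ into $\lfloor1/c_n\rfloor^m$ congruent cubes, called *cells*. Let $\Omega_n$ be the event that each cell contains at most $CN$ covariates and all eigenvalues of all $\hat Q(x)$ exceed $1/C$. For a suitable $C$, Bernstein's inequality and the preceding facts give $P(\Omega_n)\to1$. We write $P_X$ and $E_X$ for conditioning on the covariates. All conditional bounds are understood to hold uniformly on $\Omega_n$.

On $\Omega_n$ the weights reproduce polynomials of degree $d$, and
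$$c_n^{i_\bullet}|D^iH_k(x)|\le CN^{-1}\mathbf 1[\|X_k-x\|\le c_n],\qquad i_\bullet\le m+2. \tag{2.1}$$
Put $H_{jk}=H_k(X_j)$. Since $\sum_kH_{jk}=1$ and $w^2\le w(0)w$,
$$\frac1{CN}\le\sum_kH_{jk}^2\le\frac{w(0)}Ne^\top\hat Q(X_j)^{-1}e=H_{jj}\le\frac CN. \tag{2.2}$$
The column sums $\Delta_k=\sum_jH_{jk}$ are bounded. Replace $\hat Q$ by $Q$ and apply Bernstein's inequality given $X_k$. This yields
$$\max_k|\Delta_k-\Delta^*(X_k)|=O_p\big((\log n/N)^{1/2}\big), \tag{2.3}$$
where
$$\Delta^*(y)=\int e^\top Q(y-c_nu)^{-1}\psi(u)w(u)g(y-c_nu)\,du .$$
At the end of their Section 2, MSW show that $E[(\Delta^*(X)-1)^2]\to0$ for fixed $g$, using only $c_n\to0$. For fixed $g$ we thus have
$$\frac1n\sum_k(\Delta_k-1)^2=o_p(1). \tag{2.4}$$

By polynomial reproduction and (2.1), replacing $r$ by zero changes each residual by at most $Cc_n^s$. Under the assumptions of Theorem 1, a shift of this size changes $\mathbb F+f\bar\varepsilon$ by $o_p(n^{-1/2})$, uniformly. By monotonicity of $\hat F$ we may therefore take $r=0$. Then
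$$\hat\varepsilon_j=(1-H_{jj})(\varepsilon_j-\alpha_j),\qquad \alpha_j=\sum_{k\ne j}h_{jk}\varepsilon_k,\qquad h_{jk}=\frac{H_{jk}}{1-H_{jj}} .$$
For each $j$ the weights $h_{jk}$, $k\ne j$, sum to one and are bounded by $C/N$, and at most $CN$ of them are non-zero. Hence, with a larger $C$,
$$\text{at least } N/C \text{ of the weights } h_{jk} \text{ exceed } 1/(CN). \tag{2.5}$$
The event $\hat\varepsilon_j\le t$ is the event $\varepsilon_j\le T_j(t)$, where $T_j(t)=t/(1-H_{jj})+\alpha_j$. Put
$$F^*(t)=\frac1n\sum_jF(T_j(t)),\qquad \bar F=E_XF^*=E_X\hat F .$$
If $f$ is bounded and $\varepsilon$ has a moment of order greater than one, Proposition 2 in Section 5 gives
$$\|\hat F-\mathbb F-F^*+F\|=o_p(n^{-1/2}). \tag{2.6}$$

For the rest of this section assume $\sigma^2=E[\varepsilon^2]<\infty$, $f$ bounded and $c_n^m\log n\to0$. Write $\delta=N^{-1/2}$ and $\omega_n=\omega(\delta)$. The function $F_\delta(t)=\int F(t+\delta u)(1-|u|)_+\,du$ satisfies $\|F-F_\delta\|\le\omega_n/2$ and $\|F_\delta''\|\le\omega_n/\delta^2$. Therefore
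$$|F(t+v)-F(t)-F_\delta'(t)v|\le\omega_n(1+v^2/\delta^2),\qquad t,v\in\mathbb R. \tag{2.7}$$

*Step 1: normal approximation.* The conditional standard deviation $\tau_j$ of $\alpha_j$ lies in $[\delta/C,C\delta]$. Let $\pi_j$ be the conditional density of $\alpha_j/\tau_j$, and $\varphi$ the standard normal density. We claim that
$$\max_j\int(1+x^2)|\pi_j(x)-\varphi(x)|\,dx\to0. \tag{2.8}$$
Take any sequence of indices $j$ and of designs in $\Omega_n$. If $\check f$ is the characteristic function of $\varepsilon$, then that of $\pi_j$ is $\prod_k\check f(h_{jk}\lambda/\tau_j)$. It tends to $e^{-\lambda^2/2}$ by Lindeberg's theorem. For small $\eta>0$ it is bounded by $e^{-\lambda^2/4}$ on $|\lambda|\le\eta N^{1/2}$. Outside this interval the factors belonging to (2.5) are bounded by a constant less than one. The product of two of them has $L_1$-norm $O(N^{1/2})$, since $f\in L_2$. So the characteristic functions converge in $L_1$, and $\pi_j\to\varphi$ uniformly. Both densities have second moment one, and Scheffé's lemma gives (2.8). In particular, the variables $N\alpha_j^2$ are uniformly integrable.

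*Step 2: the bias.* We show that
$$\omega_n/C\le\|\bar F-F\|\le C\omega_n. \tag{2.9}$$
Let $G_j(t)=\int F(t+\tau_jx)\varphi(x)\,dx$. Since $\pi_j$ and $\varphi$ have mean zero, (2.7) and (2.8) give, uniformly in $j$,
$$\sup_t|E_XF(t+\alpha_j)-G_j(t)|=o(\omega_n),\qquad \|G_j-F\|\le C\omega_n .$$
Splitting $F$ into $F_\delta$ and $F-F_\delta$ shows that $\|G_j''\|\le B$ with $B=C\omega_n/\delta^2$. Now $G_j$ is a distribution function with bounded second moment. For $t>0$ we thus have
$$G_j'(t)^2/(2B)\le1-G_j(t)\le C/t^2,$$
and similarly for $t<0$. Hence $|t|G_j'(t)\le C\omega_n^{1/2}/\delta$, and
$$|G_j(t/(1-H_{jj}))-G_j(t)|\le C\delta\omega_n^{1/2}.$$
It follows that
$$\Big\|\bar F-\frac1n\sum_jG_j\Big\|\le C\delta\omega_n^{1/2}+o(\omega_n). \tag{2.10}$$
With (1.2), this proves the upper bound in (2.9). Proposition 3 in Section 5 gives $\|n^{-1}\sum_jG_j-F\|\ge\omega_n/C$. So (2.10) also yields
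$$\|\bar F-F\|\ge\omega_n/C-C\delta^2. \tag{2.11}$$

It remains to show that $\|\bar F-F\|\ge\delta^2/C$. Choose a smooth function $\phi$ with compact support such that $E[\varepsilon\phi'(\varepsilon)]\ge7\sigma^2/4$ and $0\le E[\phi''(\varepsilon)]\le5/2$. A smooth truncation of $x^2$ at a high level will do. Taylor expansion and uniform integrability of $N\alpha_j^2$ give
$$E_X\phi(\hat\varepsilon_j)-E\phi(\varepsilon)=-H_{jj}E[\varepsilon\phi'(\varepsilon)]+\frac{\sigma^2}2\sum_{k\ne j}H_{jk}^2\,E[\phi''(\varepsilon)]+o(1/N). \tag{2.12}$$
By (2.2) the right side is at most $-\sigma^2H_{jj}/2+o(1/N)$, and hence at most $-1/(CN)$. The average of the left side over $j$ is $-\int(\bar F-F)\phi'$. Thus $\|\bar F-F\|\ge\delta^2/C$. Together with (2.11) this proves (2.9).

*Step 3: the fluctuation.* For $|t|\le1/\delta$ put
$$D_j(t)=F(T_j(t))-F(t)-F_\delta'(t)(T_j(t)-t).$$
The difference $T_j(t)-t-\alpha_j$ depends only on the design and is bounded by $C\delta$. By (2.7), $\|D_j\|\le C\omega_n(1+N\alpha_j^2)$.

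Fix $M$. The processes $D_j\mathbf 1[|\alpha_j|\le M\delta]$ are bounded by $C_M\omega_n$. Their total variation is at most $C_M$, because $\int|F_\delta''|\le2/\delta$. By Proposition 1 in Section 5 and (1.2), their centered average has supremum of order $O_p(\omega_n(c_n^m\log n)^{1/2})=o_p(\omega_n)$. By uniform integrability, $E_X[\|D_j\|\mathbf 1[|\alpha_j|>M\delta]]/\omega_n$ is uniformly small for large $M$. Hence
$$\sup_{|t|\le1/\delta}\Big|F^*(t)-\bar F(t)-F_\delta'(t)\frac1n\sum_j\alpha_j\Big|=o_p(\omega_n).$$
Moreover, $P_X(|\hat\varepsilon_j|\ge1/\delta)=o(\delta^2)$. By monotonicity, $F^*-\bar F=o_p(\omega_n)$ uniformly on $|t|>1/\delta$.

The coefficient of $\varepsilon_k$ in $\sum_j\alpha_j$ is $\Delta_k+O(1/N)$. So (2.4) gives $n^{-1}\sum_j\alpha_j=\bar\varepsilon+o_p(n^{-1/2})$. With (2.6) we obtain
$$\|R_n-(\bar F-F)\|=o_p(\omega_n)+O_p(n^{-1/2}).$$
If $f$ is uniformly continuous, then $\|F_\delta'-f\|\to0$ and $f$ vanishes at infinity. The last term is then $o_p(n^{-1/2})$. In view of (2.9), this proves Theorem 1 and Remark 1. □

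## 3. Proof of Theorem 2

We first show that a small oscillation of the design at the scale of the bandwidth keeps the column sums away from one. Let $P_0,P_1,\dots$ be the monic orthogonal polynomials for $w_1$. Their zeros are simple and lie in $(-1,1)$. By symmetry $P_l$ has the parity of $l$, so $P_l(0)\ne0$ exactly when $l$ is even.

**Lemma 1.** *There are $\lambda>0$ and $0<\eta_0<1$ with the following property. Let $g_0\in\mathscr G$ and $0<\eta<\eta_0$. At sample size $n$ let the design density be $g_n(x)\propto g_0(x)(1+\eta\cos(\lambda x_1/c_n))$. Then, for a constant $\Gamma(\eta)\ne0$,*
$$\frac1n\sum_k(\Delta_k-1)\exp(\mathrm i\lambda X_{k1}/c_n)=\Gamma(\eta)+o_p(1).$$

*Proof.* Put $g^\eta(y)=1+\eta\cos(\lambda y)$ for real $y$, and
$$Q^\eta(y)=\int(\psi\psi^\top w)(u)g^\eta(y+u_1)\,du,$$
$$\Delta^\eta(y)=\int e^\top Q^\eta(y-u_1)^{-1}(\psi w)(u)g^\eta(y-u_1)\,du .$$
Since $g_0$ is uniformly continuous and positive, $\Delta^*(x)=\Delta^\eta(x_1/c_n)+o(1)$ uniformly at distance more than $2c_n$ from the boundary. By (2.3) the asserted convergence holds, with $\Gamma(\eta)$ the average of $(\Delta^\eta(y)-1)g^\eta(y)\exp(\mathrm i\lambda y)$ over one period. As $\Delta^0=1$, we have $\Gamma(0)=0$. It suffices to find $\lambda$ with $\Gamma'(0)\ne0$.

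Let $\Pi$ be the projection in $L_2(w)$ onto polynomials of degree at most $d$. Since $w$ is a product, $\Pi$ acts on functions of $u_1$ as the corresponding projection in $L_2(w_1)$. Write $u$ for $u_1$ and $E_\lambda(u)=\exp(\mathrm i\lambda u)$. Differentiation gives
$$\frac{\partial}{\partial\eta}\Delta^\eta(y)\Big|_{\eta=0}=\operatorname{Re}\big(E_\lambda(y)\Lambda(\lambda)\big),\qquad \Lambda(\lambda)=\Pi\big[(1-E_\lambda)\Pi E_{-\lambda}\big](0).$$
So $|\Gamma'(0)|=|\Lambda(\lambda)|/2$. As $\lambda\to0$,
$$\Pi E_{-\lambda}=E_{-\lambda}-\frac{(-\mathrm i\lambda)^{d+1}}{(d+1)!}P_{d+1}+O(\lambda^{d+2}),$$
and therefore
$$\Lambda(\lambda)=-\frac{(-\mathrm i\lambda)^{d+1}}{(d+1)!}P_{d+1}(0)+\frac{(-\mathrm i\lambda)^{d+2}}{(d+2)!}\Big\{\Pi[u^{d+2}](0)-(d+2)\Pi[uP_{d+1}](0)\Big\}+O(\lambda^{d+3}).$$
For odd $d$ the first term is non-zero. For even $d$ it vanishes. In that case both $u^{d+2}$ and $uP_{d+1}$ differ from $P_{d+2}$ by a polynomial of degree at most $d$, so the expression in braces equals $(d+1)P_{d+2}(0)\ne0$. In either case $\Lambda(\lambda)\ne0$ for small $\lambda>0$. □

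Choose a smooth distribution function $\phi$ such that $\phi'$ has compact support and $\mu=E[\phi'(\varepsilon)]>0$. Put
$$S_n=n\int R_n(t)\phi'(t)\,dt=\sum_j\big(\phi(\varepsilon_j)-\phi(\hat\varepsilon_j)-\mu\varepsilon_j\big).$$
Then $|S_n|\le n\|R_n\|$. Write $a_j=\sum_kH_{jk}\varepsilon_k$. Truncation of the errors and (2.1) show that $\max_jE_X|a_j|\to0$; this uses only the first moment.

*Proof of (a).* We first show that under the designs $g_n$ of Lemma 1,
$$|S_n|/n^{1/2}\to\infty\quad\text{in probability}. \tag{3.1}$$
The derivative of $S_n$ with respect to $\varepsilon_k$ is
$$\mu(\Delta_k-1)+\phi'(\varepsilon_k)-\phi'(\hat\varepsilon_k)+\sum_jH_{jk}(\phi'(\hat\varepsilon_j)-\mu).$$
It differs from $\mu(\Delta_k-1)$ by at most
$$V_k=C(|a_k|\wedge1)+\Big|\sum_jH_{jk}(\phi'(\hat\varepsilon_j)-\mu)\Big| .$$
The $V_k$ are bounded. Replacing $\hat\varepsilon_j$ by $\varepsilon_j$ in the sum shows that $\max_kE_XV_k^2\to0$. For fixed $M$, changing $\varepsilon_k$ by at most $2M$ changes $V_k$ by $O(1/N)$.

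Let $\mathscr B$ be generated by the design and the variables $\varepsilon_k\mathbf 1[|\varepsilon_k|>M]$. Given $\mathscr B$, the remaining errors are independent and bounded, with variance $\sigma_M^2=\operatorname{Var}(\varepsilon\mid|\varepsilon|\le M)$. Put
$$L_n=\mu\sum_k(\Delta_k-1)\varepsilon_k\mathbf 1[|\varepsilon_k|\le M].$$
The Efron–Stein inequality gives
$$E_X\operatorname{Var}(S_n-L_n\mid\mathscr B)\le CM^2\sum_kE_X\big(V_k+O(1/N)\big)^2=o(n).$$
So $S_n$ equals $L_n$ plus a $\mathscr B$-measurable variable plus $o_p(n^{1/2})$.

Take $M$ so large that $P(|\varepsilon|\le M)\ge1/2$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\operatorname{Var}(L_n\mid\mathscr B)\ge n\mu^2\sigma_M^2|\Gamma(\eta)|^2/4$$
with probability tending to one. The summands of $L_n$ are bounded. The Berry–Esseen theorem, applied given $\mathscr B$, yields for every $A>0$
$$\limsup_nP(|S_n|\le An^{1/2})\le\frac{2(A+1)}{\mu\sigma_M|\Gamma(\eta)|}.$$
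Infinite variance implies $\sigma_M\to\infty$ as $M\to\infty$. This proves (3.1).

For a positive integer $A$, let $\mathscr G_A$ consist of those $g\in\mathscr G$ for which $P(|S_n|>An^{1/2})\le1/4$ for all $n\ge A$. For fixed $n$ this probability is continuous in $g$, so $\mathscr G_A$ is closed. Given $g_0$, we have $\|g_n-g_0\|\le C\eta$, while $g_n\notin\mathscr G_A$ for large $n$ by (3.1). Since $\eta$ can be arbitrarily small, $\mathscr G_A$ has empty interior. Every $g$ with $\|R_n\|=O_p(n^{-1/2})$ lies in some $\mathscr G_A$. □

*Proof of (b).* Define sets $\mathscr H_A$ of pairs $(g,r)$ by the same inequalities, and write $S_n=S_n(r)$. For fixed covariates and errors, $S_n(r)$ is continuous in $r$. By Fatou's lemma $\mathscr H_A$ is closed.

Suppose $(g_0,r_0)$ is an interior point. Take $g_n$ from Lemma 1 and put
$$q_n(x)=\eta c_n^s\cos(\lambda x_1/c_n+\vartheta),$$
where $\exp(\mathrm i\vartheta)\Gamma(\eta)=|\Gamma(\eta)|$. The norm of $q_n$ in $H(d,\gamma)$ is at most $C\eta$. For small $\eta$, both $(g_n,r_0)$ and $(g_n,r_0+q_n)$ therefore belong to $\mathscr H_A$.

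Adding $q_n$ to $r_0$ lowers the $j$th residual by $b_j=\sum_kH_{jk}q_n(X_k)-q_n(X_j)$. This depends only on the design and is $O(c_n^s)$. Under $r_0$ we have $\max_jE_X|\hat\varepsilon_j-\varepsilon_j|\to0$. Taylor expansion and Lemma 1 now give
$$\begin{aligned}S_n(r_0+q_n)-S_n(r_0)&=\sum_j\phi'(\varepsilon_j)b_j+o_p(nc_n^s)\\&=\mu\sum_k(\Delta_k-1)q_n(X_k)+o_p(nc_n^s)\\&=nc_n^s\big(\mu\eta|\Gamma(\eta)|+o_p(1)\big).\end{aligned}$$
The left side is bounded by $2An^{1/2}$ with probability at least $1/2$. This is impossible along a subsequence with $nc_n^{2s}\to\infty$. So each $\mathscr H_A$ is nowhere dense. □

## 4. Proof of Theorem 4

We keep the notation of Section 2, with $\hat\varepsilon_j$ and $\hat F$ computed for $r=0$. For a mean zero law with $P(|\varepsilon|>x)\le Cx^{-\zeta}$, truncation of each summand at $x$ and Chebyshev's inequality give
$$P\Big(\Big|\sum_kb_k\varepsilon_k\Big|>x\Big)\le Cx^{-\zeta}\sum_k|b_k|^\zeta,\qquad x>0. \tag{4.1}$$
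In particular, the average residual
$$\hat v=-\frac1n\sum_k(\Delta_k-1)\varepsilon_k$$
is $O_p(n^{1/\zeta-1})$. For general $r$, the empirical distribution function of the residuals lies between the two functions $\hat F(\cdot\pm Cc_n^s)$. That of the centered residuals lies between the two functions $\hat F(\cdot+\hat v\pm Cc_n^s)$. It is therefore enough to study $\hat F(\cdot+v)$ for random $v=O_p(n^{1/\zeta-1})$. By (2.6) and asymptotic equicontinuity of the empirical process,
$$\hat F(t+v)=\mathbb F(t)-F(t)+F^*(t+v)+o_p(n^{-1/2}) \tag{4.2}$$
uniformly in $t$.

Put $x_0=N^{1/\zeta-1}$, $x_1=n^{1/\zeta}/N$ and
$$\rho(x)=x_0^\zeta\int_{x_0}^xu^{p-\zeta-1}\,du .$$
Then $v=o_p(x_0)$. Since $\log(x_1/x_0)$ has order $\log n$, the quantity $\rho(x_1)$ has the order of $\rho_n$. Also,
$$\rho(x)\ge(x_0^p+x_0^\zeta x^{p-\zeta})/C,\qquad x\ge2x_0. \tag{4.3}$$

*Step 1: an upper bound.* Define $\alpha_j'$ like $\alpha_j$, with each $\varepsilon_k$ replaced by $\varepsilon_k\mathbf 1[|\varepsilon_k|\le Mn^{1/\zeta}]$ minus its mean. Outside an event of probability $CM^{-\zeta}$ we have $\alpha_j=\alpha_j'+O(n^{1/\zeta-1})$ for all $j$. By (4.1) and a variance calculation,
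$$P_X(|\alpha_j'|>x)\le C(x_0/x)^\zeta,\qquad E_X\alpha_j'^2\le C_Mx_0^\zeta x_1^{2-\zeta}.$$
Since $|a|^p\le(|a|\wedge x_1)^p+x_1^{p-2}a^2$, we obtain $E_X|\alpha_j'|^p\le C_M\rho_n$. Hence
$$\frac1n\sum_j|\alpha_j|^p=O_p(\rho_n). \tag{4.4}$$

By the Hölder condition, $f\ge f(x)/2$ within distance $f(x)^{1/\xi}/C$ of $x$. The tail condition then gives $f(x)\le C|x|^{-\zeta\xi/p}$. Consequently,
$$\Big|F\Big(\frac x{1-H_{jj}}\Big)-F(x)\Big|\le C\min\Big(\frac{|x|^{1-\zeta\xi/p}}N,|x|^{-\zeta}\Big)\le CN^{-\zeta p/(\zeta+p)}\le Cx_0^p .$$
The last step uses $1/\zeta+1/p\ge1$. So we may replace $F(T_j(t+v))$ by $F(t+v+(1-H_{jj})\alpha_j)$ at a cost of $C\rho_n$. The average of $(1-H_{jj})\alpha_j$ is $\bar\varepsilon-\hat v+O_p(1/N)$, and $1/N\le x_0^p$. Taylor expansion, (4.2) and (4.4) give, uniformly in $t$,
$$\hat F(t+v)=\mathbb F(t)+f(t)(\bar\varepsilon+v-\hat v)+O_p(\rho_n)+o_p(n^{-1/2}). \tag{4.5}$$
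Taking $v=\hat v\pm Cc_n^s$ proves sufficiency in (a).

*Step 2: an extremal law.* Let $\varepsilon=t_0+V$, where $V$ has density proportional to
$$x^\xi(1+x)^{-1-\xi-\zeta},\qquad x>0,$$
and $t_0=-E[V]$. This law belongs to $\mathscr F(\zeta,\xi)$. Since $\mathbb F(t_0)=f(t_0)=0$, each remainder at $t_0$ is the proportion of the corresponding residuals that are at most $t_0$.

For a large constant $A$ and $x\ge Ax_0$ we have
$$P_X(\alpha_j>x)\ge(x_0/x)^\zeta/C. \tag{4.6}$$
To see this, consider for the indices $k$ in (2.5) the events
$$\{h_{jk}\varepsilon_k>2x,\ |\alpha_j-h_{jk}\varepsilon_k|\le x\}.$$
By independence and (4.1), their probabilities add up to at least $(x_0/x)^\zeta/C$. The probabilities of their pairwise intersections add up to at most $C(x_0/x)^{2\zeta}$. Bonferroni's inequality gives (4.6).

Put $x_2=x_1\wedge1$, so that $x_2/x_0\to\infty$, and let
$$\Sigma=\sum_j(|\alpha_j|\wedge x_2)^p\mathbf 1[\alpha_j>Ax_0].$$
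By (4.6) and (4.3), $E_X\Sigma\ge n\rho(x_2)/C$ and $E_X\Sigma\ge Nx_2^p/C$. Each summand is conditionally independent of all but $CN$ others. Thus the conditional variance of $\Sigma$ is at most $CNx_2^pE_X\Sigma\le C(E_X\Sigma)^2$. The Paley–Zygmund inequality gives
$$P_X\big(\Sigma\ge n\rho(x_2)/C\big)\ge1/C .$$

We have $T_j(t_0+v)=t_0+\alpha_j+o_p(x_0)$ uniformly in $j$, and $F(t_0+a)\ge(a\wedge1)^p/C$ for $a>0$. By (4.2),
$$\hat F(t_0+v)\ge\Sigma/(Cn)+o_p(n^{-1/2}).$$
Hence either expansion requires $\rho(x_2)=o(n^{-1/2})$. If $x_1>1$, then (4.3) gives $\rho(x_2)\ge N^{1-\zeta}/C\ge n^{1/\zeta-1}/C$, which is of larger order than $n^{-1/2}$. So $x_1\le1$ eventually, and $\rho_n=o(n^{-1/2})$. This condition is therefore necessary in both (a) and (b). Since $\rho(x_2)\le\rho(x_1)$, the same argument shows that it implies $N\ge n^{1/\zeta}$ eventually.

*Step 3: the boundary.* Let the design be uniform and $\rho_n=o(n^{-1/2})$. By (4.5), the expansion (1.1) is equivalent to
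$$\sum_k(\Delta_k-1)\varepsilon_k=o_p(n^{1/2}). \tag{4.7}$$
We have $\Delta^*=1$ at distance more than $2c_n$ from the boundary. By (2.3) and $N\ge n^{1/\zeta}$,
$$\sum_k|\Delta_k-1|^\zeta=O_p\big(nc_n+n(\log n/N)^{\zeta/2}\big)=O_p(nc_n)+o_p(n^{\zeta/2}).$$
So (4.1) gives (4.7) if $nc_n=o(n^{\zeta/2})$.

For the converse we show that $\Delta^*\ne1$ on a boundary strip. Let $K$ and $K_x$ be the reproducing kernels of the univariate polynomials of degree at most $d$ for the weights $w_1$ and $w_1\mathbf 1_{[-x,1]}$. Let $y$ have first coordinate $c_nz$ with $1<z<2$, and its other coordinates in $(2c_n,1-2c_n)$. Expanding in product orthonormal polynomials and integrating out the other coordinates gives
$$\Delta^*(y)-1=\int_{z-1}^1\big(K_{z-u}(0,u)-K(0,u)\big)w_1(u)\,du .$$
A first order expansion of the inverse moment matrix shows that, as $x,u\uparrow1$,
$$K_x(0,u)-K(0,u)=\big(K(0,-1)K(-1,1)+o(1)\big)\int_{-1}^{-x}w_1(t)\,dt .$$
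By the Christoffel–Darboux formula, $(a-b)K(a,b)$ is a positive multiple of $P_{d+1}(a)P_d(b)-P_d(a)P_{d+1}(b)$. The parity and zero properties stated in Section 3 give $K(0,-1)\ne0$ and $K(-1,1)\ne0$. Thus $|\Delta^*(y)-1|\ge1/C$ for $z$ in a fixed interval slightly below $2$. By (2.3), with probability tending to one at least $nc_n/C$ indices satisfy $|\Delta_k-1|\ge1/C$.

Suppose (4.7) holds for the law of Step 2. It then also holds for $\varepsilon_k-\varepsilon_k'$, where the $\varepsilon_k'$ are independent copies. Lévy's inequality for symmetric summands gives
$$\max_k|(\Delta_k-1)(\varepsilon_k-\varepsilon_k')|=o_p(n^{1/2}).$$
This forces $nc_nP(|\varepsilon-\varepsilon'|>n^{1/2})\to0$, that is, $nc_n=o(n^{\zeta/2})$. □

## 5. Auxiliary results

We index the cells by $z$. There are at most $n/N$ of them.

**Proposition 1.** *Given the design, let $W_z$ be a right-continuous process on an interval that depends only on the errors in cell $z$ and the cells touching it. Suppose each $W_z$ has total variation at most $AN$, and $\sum_zE_X\|W_z\|^2\le B^2$. Then*
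$$E_X\Big\|\sum_z(W_z-E_XW_z)\Big\|\le CB\big(\log(2+A^2nN/B^2)\big)^{1/2}.$$

*Proof.* Split the cells into $3^m$ classes within which the processes are independent, and symmetrize within each class. Let $V_z(t)$ be the variation of $W_z$ up to $t$. For $t<t'$,
$$\sum_z(W_z(t')-W_z(t))^2\le AN\sum_z(V_z(t')-V_z(t)).$$
Hence the set of vectors $(W_z(t))_z$ can be covered by $1+A^2nN/u^2$ Euclidean balls of radius $u$. It lies in the ball of radius $\hat B=(B^2+\sum_z\|W_z\|^2)^{1/2}$ about zero. Dudley's entropy bound for Rademacher sums bounds the expected supremum over the signs by
$$C\int_0^{\hat B}\big(\log(2+A^2nN/u^2)\big)^{1/2}du\le C\hat B\big(\log(2+A^2nN/B^2)\big)^{1/2}.$$
Finally, $E_X\hat B\le2B$. □

The next proof uses two published bounds. First, the ball of radius $R$ in $C^{m+1}$ of a fixed cube has entropy at most $C(R/\eta)^{m/(m+1)}$ at supremum distance $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Second, take a uniformly bounded class of centered functions with $L_2$-norms less than $a$, and put
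$$J(a)=\int_0^a(1+\log N_{[\,]}(\eta))^{1/2}\,d\eta,$$
with brackets measured in $L_2$. The expected supremum of the absolute sum over $l$ independent and identically distributed observations is then at most $C(l^{1/2}J(a)+J(a)^2/a^2)$. It is also at most $Cl^{1/2}J(1)$. See van der Vaart (1998, Lemma 19.36 and Corollary 19.35).

**Proposition 2.** *Let $r=0$ and $c_n$ be admissible. If $f$ is bounded and $E|\varepsilon|^q<\infty$ for some $q\in(1,2]$, then (2.6) holds.*

*Proof.* Let $I_z$ be the set of indices of the covariates in cell $z$. Put $\chi_j(y)=\mathbf 1[\varepsilon_j\le y]-F(y)$ and
$$W_z(t)=\sum_{j\in I_z}\big(\chi_j(T_j(t))-\chi_j(t)\big).$$
The process in (2.6) is $n^{-1}\sum_zW_z$. Since $T_j$ does not involve $\varepsilon_j$, we have $E_XW_z=0$. The total variation of $W_z$ is at most $CN$. We show that, for some $\kappa>0$,
$$E\big[\mathbf 1_{\Omega_n}\|W_z\|^2\big]\le CN^{1-\kappa}. \tag{5.1}$$
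By Markov's inequality, Proposition 1 then applies with $B^2=nN^{-\kappa/2}$ on an event whose probability tends to one. Its bound is $o(n^{1/2})$, as required.

Let $\hat a(x)=\sum_kH_k(x)\varepsilon_k$. Let $\|u\|_z$ be the supremum of $c_n^{i_\bullet}|D^iu|$ over cell $z$ and $i_\bullet\le m+1$. Put
$$S(R)=\sup_{t\in\mathbb R,\ \|u\|_z\le R}\Big|\sum_{j\in I_z}\big(\chi_j(t+u(X_j))-\chi_j(t)\big)\Big| .$$
The events $\varepsilon_j\le T_j(t)$ and $\varepsilon_j\le t+\hat a(X_j)$ coincide. Therefore
$$\|W_z\|\le S(\|\hat a\|_z)+\sum_{j\in I_z}\sup_x\Big|F\Big(\frac x{1-H_{jj}}\Big)-F(x+H_{jj}\varepsilon_j)\Big| .$$
The $j$th supremum is at most
$$C\sup_x\min(|x|/N,|x|^{-q})+\min(1,C|\varepsilon_j|/N).$$
So the sum has conditional second moment $O(N^{2/(1+q)})$. It remains to treat $U=N^{-1/2}S(\|\hat a\|_z)\mathbf 1_{\Omega_n}$.

By (2.1), $E_X\|\hat a\|_z^q\le C$, and the same holds for the scaled derivatives of order $m+2$. For independent centered summands, the inequality of von Bahr and Esseen (1965) states that $E|\sum Z_k|^q\le2\sum E|Z_k|^q$. It bounds the expected absolute value of each scaled derivative of $\hat a$ at a point by $CN^{1/q-1}$. A grid of mesh $\eta c_n$ now gives
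$$E_X\|\hat a\|_z\le C(\eta^{-m}N^{1/q-1}+\eta).$$
With $R_0=N^{-(1-1/q)/(2m+2)}$ and $\eta=R_0^2$, this yields $P_X(\|\hat a\|_z>R_0)\le CR_0$.

Next condition only on $I_z$, with $|I_z|\le CN$. The observations in the cell are then independent and identically distributed. Cover the functions $u$ at supremum distance $\eta^2$, and cover $|t|\le R+\eta^{-2}$ by a grid of mesh $\eta^2$. Since $f$ is bounded and $E|\varepsilon|<\infty$, this produces brackets of $L_2$-size $C\eta$. The class defining $S(R)$ thus satisfies, for $\eta\le1$,
$$\log N_{[\,]}(\eta)\le C\big((1+R)/\eta^2\big)^{m/(m+1)}.$$
Its members have second moments at most $CR$. The bounds quoted above give
$$ES(R_0)\le CN^{1/2}R_0^{1/(2m+2)},\qquad ES(R)\le CN^{1/2}R^{m/(2m+2)},\quad R\ge1 .$$
By the bounded differences inequality, the second bound also holds for every $L_k$-norm with $k<\infty$, with $C$ depending on $k$. Now
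$$S(\|\hat a\|_z)\le(2+2\|\hat a\|_z)^{1/2}\sum_{l\ge0}2^{-l/2}S(2^l).$$
Hölder's inequality shows that $U$ is bounded in $L_k$ for $2<k<2q$. The two bounds involving $R_0$ give $P(U>N^{-b})\le CN^{-b}$ for some $b>0$. Together these facts yield $E[U^2]\le CN^{-\kappa}$ for some $\kappa>0$, and (5.1) follows. □

The last result is a converse inequality of a kind familiar in approximation theory. Its proof follows the method of dividing Fourier transforms used by Shapiro (1968).

**Proposition 3.** *Let $\nu$ be a mixture of centered normal laws with standard deviations in $[\delta/A,A\delta]$. Then $\omega(\delta)\le C\|F*\nu-F\|$, where $C$ depends only on $A$.*

*Proof.* By scaling we may take $\delta=1$. Let $\check\nu$ be the characteristic function of $\nu$, and put
$$M(\lambda)=\frac{\lambda^2}{(1+\lambda^2)(1-\check\nu(\lambda))}.$$
On $[-1,1]$ the function $(1-\check\nu(\lambda))/\lambda^2$ is bounded away from zero and has a bounded derivative. Outside this interval, $1-\check\nu$ is bounded away from zero, and $\check\nu$ and $\check\nu'$ have Gaussian decay. So $M-1$ and $M'$ have $L_2$-norms bounded in terms of $A$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $M$ is the Fourier transform of a signed measure of total variation at most $C$.

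Let $L(x)=e^{-|x|}/2$, whose Fourier transform is $\check L(\lambda)=1/(1+\lambda^2)$. Then $1-\check L=M(1-\check\nu)$, and hence $\|F-F*L\|\le C\|F-F*\nu\|$. Since $(F*L)''=F*L-F$,
$$\omega(1)\le4\|F-F*L\|+\|(F*L)''\|=5\|F-F*L\| . \qquad\square$$
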